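# Computational Limits of Finding Soft Prompts: Hardness, Search Size and Prompt Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding a soft prompt for a frozen transformer with one attention layer and one head. Hu et al. (2025) show that such a model can be *run* on $n$ tokens in almost-linear time if its dimension is $O(\log n)$ and its entries are bounded by $B=o(\sqrt{\log n})$. We determine how far this criterion extends to *tuning* the prompt. For $B=c\sqrt{\log n}$ with any $c>0$, tuning is NP-hard, even for a fixed block with one ReLU neuron. Inside the criterion, the cost is governed by an explicit quantity $R=n^{o(1)}$. Tuning to accuracy $n^{-a}$ takes time $\exp(R^{a+o(1)})$ and is at least as hard as 3SAT with $R^{a-o(1)}$ clauses. Without the neuron, long prompts help. At prompt length $n^b$, the exponent in both bounds falls to $a-b$, and for $b>a$ the time falls to $n^{O(\log\log n)}$. All algorithms and reductions are unconditional. In particular, tuning takes polynomial time throughout the criterion if and only if P = NP.

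## 1 Introduction

Prompt tuning adapts a frozen transformer by optimizing real vectors placed before the input (Lester et al., 2021). Its theory has mostly asked whether a good prompt exists. Hu et al. (2025) prove that one exists even with a single attention head, and they give a norm criterion for almost-linear computation. That criterion concerns a forward pass with a given prompt. We study the optimization problem that produces the prompt.

**Definition 1.1 (Block and Error).** For $Z$ with columns in $[-1,1]^d$, let
$$\tau(Z)=f\Big(Z+W_VZ\,\mathrm{Softmax}\big(\theta\,(W_KZ)^\top W_QZ\big)\Big).$$
The matrices $W_Q,W_K,W_V\in\mathbb R^{d\times d}$ have absolute row sums at most 1. The map $f$ is a tokenwise residual ReLU layer. On a dataset $\{(X^{(i)},Y^{(i)})\}_{i\le N}$ of length-$L$ sequences, a prompt $P\in[-1,1]^{d\times L_p}$ has error
$$\mathrm{Err}(P)=\max_{i\le N}\big\|\tau([P,X^{(i)}])_{:,L_p:}-Y^{(i)}\big\|_{\max}.$$

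The parameter $\theta$ carries the norm bound: keys and queries bounded by $B$, at inverse temperature $\beta$, correspond to $\theta=\beta B^2$. Hu et al. write $\beta=1$, but derive their criterion from Alman and Song (2023), where $\beta=1/d$. We follow the latter scaling. For $d=\Theta(\log n)$, the criterion $B=o(\sqrt{\log n})$ then reads $\theta\to0$.

**Question 1.** Does the criterion make tuning efficient too?

**Question 2.** How does the cost of tuning depend on the norm, the accuracy and the prompt length?

**Problem 1 (Approximate Prompt Tuning, $\mathrm{APT}$).** Fix rational constants $a,c_0>0$ and $0<b\le1$. For a size parameter $n$, given in unary, set
$$d=\lceil c_0\log_2n\rceil,\qquad L_p=\lceil n^b\rceil,\qquad \delta=n^{-a}.$$
The input is a block and a dataset, written with $\mathrm{poly}(n)$ bits. Here $N,L\le n$, label entries lie in $[-n,n]$, and $f$ is $\mathrm{polylog}(n)$-Lipschitz in the max norm. Find $P\in[-1,1]^{d\times L_p}$ whose error is within $\delta$ of the minimum. We write $\mathrm{APT}_0$ for the attention-only case $f=\mathrm{id}$.

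**Contributions.** For $\theta\to0$, define
$$R=n^{\ln\ln(1/\theta)/\ln(1/\theta)}.$$
For example, constant $B$ gives $R=n^{(1+o(1))\ln\ln\ln n/\ln\ln n}$.

| Problem | Constant $\theta$ | $\theta\to0$: 3SAT clauses encoded | $\theta\to0$: running time |
|---|---|---|---|
| $\mathrm{APT}$ | NP-hard | $R^{a-o(1)}$ | $\exp(R^{a+o(1)})$ |
| $\mathrm{APT}_0$, $a>b$ | NP-hard | $R^{a-b-o(1)}$ | $\exp(R^{a-b+o(1)})$ |
| $\mathrm{APT}_0$, $a<b$ | no claim | no claim | $n^{O(\log\log n)}$ |

- **Hardness.** Unless P = NP, the answer to Question 1 is no (Corollary 2.3). The hard block depends only on $d$ and $\theta$.
- **Search Size.** The shortest list of prompts that contains a solution to every instance has size $\exp(R^{a\pm o(1)})$. Both bounds are unconditional (Theorem 3.1).
- **Prompt Length.** For attention alone, the cost is governed by $\delta L_p$ in place of $\delta$ (Theorem 3.2). One ReLU neuron removes this benefit.

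**Organization.** Section 2 gives the reductions and Section 3 the algorithms. Appendix A discusses related work. Appendices B and C contain the full proofs.

**Notations.** We write $1_S$ for the indicator vector of $S$, and $S\cup c$ for $S\cup\{c\}$. We set $a^\star=a$ for $\mathrm{APT}$ and $a^\star=a-b$ for $\mathrm{APT}_0$. Asymptotic statements are for large $n$.

## 2 Hardness of Prompt Tuning: At and Inside the Criterion

**Overview of Our Results.** One construction gives NP-hardness for every constant $\theta$ (Theorem 2.1) and encodes $R^{a^\star-o(1)}$ clauses when $\theta\to0$ (Theorem 2.2).

**Comparing with Prior Works.**

- Yu et al. (2026) prove NP-hardness for *discrete* prompts, using a transformer built from the formula. Our prompts are continuous, and the formula appears only in the data.
- Ataei (2026) proves NP-hardness of optimizing one head over token boxes. There a graph is stored in the score matrix, and the query varies along with a key. Here the queries are fixed and the dimension is logarithmic.

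**Technical Overview.**

- (H1) A few examples force the prompt tokens close to the vertices of the cube.
- (H2) Further examples count the tokens that contain prescribed sets of coordinates. Counting on a set of size $g$ costs a factor of about $\theta^g$ in accuracy.
- (H3) Sets of size $g$ serve as names for variables and equations. We arrange that the required counts are the same for all satisfying assignments, so the labels can be computed without knowing one.

### 2.1 Preliminaries and Problem Setup

Throughout, $\theta=\theta(n)$ is *admissible*: it is rational, non-increasing, computable in time $\mathrm{poly}(n)$, and satisfies $(\log n)^{-O(1)}\le\theta\le1/2$. Hardness for larger $\theta$ follows by scaling down $W_Q$.

**Lemma 2.1 (Scales).** Let $\theta\to0$ and $\rho=\theta d$. For rational $s>0$, let $g_s$ be the least integer with $\theta^{g_s}\le n^{-s}$. Then:

1. $R$, $e^\rho$ and $2^{g_s}$ are $n^{o(1)}$, and $\log n=R^{o(1)}$.
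2. $\binom h{g_s}=R^{s+o(1)}$ whenever $h=\Theta(\log n)$.
3. $\sum_{i>g_s}\rho^i/i!\le n^{-s+o(1)}$.

*Proof.* See Appendix B.1. ∎

The order of the prompt tokens does not affect the error. A *weighted prompt* is a finitely supported nonnegative measure $\mu$ on tokens, of total mass $L_p$. It enters the softmax through integrals in place of sums. Ordinary prompts are those with integer weights.

**The Hard Block.** Name one coordinate $\mathsf t$, let $I$ be the set of the others, and fix $\mathsf v\in I$. Let $W_Q=W_K=W_V$ be the coordinate projection onto $I$. For $\mathrm{APT}_0$ this specifies the block. For $\mathrm{APT}$, let $f$ change only coordinate $\mathsf v$:
$$f(y)_{\mathsf v}=y_{\mathsf v}+2\,\mathrm{ReLU}(y_{\mathsf t}-y_{\mathsf v})=y_{\mathsf t}+|y_{\mathsf v}-y_{\mathsf t}|.$$

For $S\subseteq I$ and $t\in[-1,1]$, the *probe* $(S,t)$ is the one-token input equal to $\frac121_S$ on $I$ and to $t$ at $\mathsf t$. Write each prompt token on $I$ as $2u-1_I$, with $u\in[0,1]^I$. On this probe, the vector entering $f$ equals $t$ at $\mathsf t$ and $\frac121_S+2o^\mu(S)-1_I$ on $I$, where
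$$o^\mu(S)=\frac{\int u\,e^{\theta\langle1_S,u\rangle}d\mu+\omega_S\big(\frac121_I+\frac141_S\big)}{\mathcal Z^\mu(S)+\omega_S},\qquad \mathcal Z^\mu(S)=\int e^{\theta\langle1_S,u\rangle}d\mu. \tag{1}$$
Here $\omega_S=e^{3\theta|S|/4}$ is the probe's weight on itself. When $t=-1$, the neuron is inactive for every prompt.

Call $\mu$ *Boolean* if all its tokens have $u\in\{0,1\}^I$. We then identify tokens with subsets of $I$, and write $\mu[U]$ for the mass of the tokens containing $U$.

### 2.2 Attention Outputs Force a Soft Prompt to Be Discrete

**Lemma 2.2 (Rounding).** Let $\mu$ be a prompt and $\nu$ a Boolean weighted prompt. Suppose $\|o^\mu(S)-o^\nu(S)\|_\infty\le\epsilon$ for all $|S|\le1$. Then rounding every $u$-coordinate of $\mu$ to the nearest bit changes each $o^\mu(S)$ by at most $64d\,2^{|S|}\epsilon/\theta$ in the max norm.

**Lemma 2.3 (Counting).** Let $\mu,\nu$ be Boolean weighted prompts and let $|S|\le k$. Suppose $\|o^\mu(T)-o^\nu(T)\|_\infty\le\epsilon$ for all $T\subseteq S$. Then for every $c\in I$,
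$$\big|\mu[S\cup c]-\nu[S\cup c]\big|\le8^{k+1}\theta^{-k}\epsilon L_p.$$

*Proof Sketch.* The first lemma uses strict convexity and the second uses Möbius inversion. See Appendix B.2. ∎

### 2.3 One Fixed Block Encodes Satisfiability

An *exact-one system of size $M$* has $M$ Boolean variables and at most $M$ equations $z_i+z_j+z_k=1$. Each equation has three distinct variables, and each variable occurs in at most five equations.

**Lemma 2.4 (Encoding).** Let $h=\lfloor(d-3)/14\rfloor$ and $g\ge1$. Suppose $M\le\binom hg$ and $2^{g+2}M+d\le L_p$. Set $w=\lfloor L_p/(2^{g+1}M)\rfloor$ for $\mathrm{APT}$ and $w=1$ for $\mathrm{APT}_0$. Each exact-one system of size $M$ yields a dataset of at most $2^{g+2}M+d$ probes for the hard block such that:

- if the system is solvable, some prompt has error 0;
- otherwise, every prompt has error greater than $\epsilon_0=\dfrac{w}{L_p}\cdot\dfrac{(\theta/16)^{g+2}}{250d^2}$.

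The dataset is computable to $n$ bits in time $\mathrm{poly}(n)$.

*Proof.* See Appendix B.3. ∎

**Theorem 2.1 (NP-Hardness at the Boundary).** If $\theta>0$ is constant and $a^\star>0$, the tuning problem is NP-hard.

**Theorem 2.2 (Hardness Inside the Criterion).** Let $\theta\to0$ and $0<s<a^\star$. Any 3SAT formula with at most $R^s$ clauses can be decided in time $\mathrm{poly}(n)$ with one call to a tuning solver at size $n$.

**Corollary 2.3 (Inference versus Tuning).** Let $a^\star>0$. The tuning problem has a polynomial-time algorithm for every admissible $\theta\to0$ if and only if P = NP.

*Proof Sketch.* The theorems follow from Lemma 2.4 with two choices of $g$. The corollary lets $\theta$ decrease slowly enough to defeat every algorithm. See Appendix B.4. ∎

## 3 Algorithms for Prompt Tuning: Search Size and Prompt Length

Throughout this section, $\theta\to0$.

### 3.1 Preliminaries: Features and Relations

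For a token $p$, put $k=W_Kp$ and $v=W_Vp$. The *features of degree $i$* are $k^\alpha$ and $v_ck^\alpha$, for multi-indices $|\alpha|=i$ and coordinates $c$. They take values in $[-1,1]$. By Lemma 2.1, the number of features of degree at most $g_s$ is
$$J_s=(d+1)\binom{d+g_s}{g_s}=R^{s+o(1)}.$$

**Lemma 3.1 (Features Determine the Error).** Let $\mu,\mu'$ be weighted prompts. Suppose $|\int\phi\,d(\mu-\mu')|\le\eta_iL_p$ for every $i$ and every feature $\phi$ of degree $i$. Then their outputs at input positions, and hence their errors, differ by at most $n^{o(1)}\sum_i\eta_i\rho^i/i!$.

*Proof.* See Appendix C.1. ∎

Let $\Delta=n^{\lceil a\rceil+1}$ and $\mathcal G=[-1,1]^d\cap\Delta^{-1}\mathbb Z^d$, so that $\log|\mathcal G|=O(\log^2n)$. Moving all tokens to this grid gives $\eta_i\le(i+1)/\Delta$ and changes the error by $o(\delta)$. We view a weighted prompt on the grid as a vector $x\in\mathbb R_{\ge0}^{\mathcal G}$.

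Given $s$, let $A$ be the integer matrix with entries $\lfloor\Delta\phi(p)\rfloor$. Its rows are the features of degree at most $g_s$, and its columns are the tokens $p\in\mathcal G$. One row is constant, so $Ax$ determines the mass of $x$. If $Ax=Ax'$, we may take $\eta_i=1/\Delta$ for $i\le g_s$.

A *relation* is a nonzero $\sigma\in\{0,\pm1\}^{\mathcal G}$ with $A\sigma=0$. Let $\kappa$ be the least positive integer with $2^\kappa>(2\kappa\Delta+1)^{J_s}$. Then $\kappa=O(J_s\log n)\le R^{s+o(1)}$. Any $\kappa$ columns have two equal subset sums, so **any $\kappa$ tokens support a relation**.

### 3.2 Few Distinct Tokens Suffice

**Theorem 3.1 (Search Size).**

1. For every $s>a$, there is a list of at most $\exp(R^s)$ prompts, independent of the weights and the data, that contains a solution to every instance of $\mathrm{APT}$ at size $n$. Moreover, $\mathrm{APT}$ is solvable in time $\exp(O(R^s))$.
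2. For $s<a$, no such list exists, even for the attention-only hard block.

*Proof Sketch.* Relations reduce any prompt to fewer than $\kappa$ distinct tokens, as in Eisenbrand and Shmonin (2006). The prompts behind Lemma 2.4 give the converse. See Appendix C.2. ∎

### 3.3 Long Prompts Make Attention Easier to Tune

For attention alone, the sublevel sets of the error are convex in $\mu$. The obstacle is that weights must be integers. In a long prompt, changing a few tokens matters only through features of low degree. We therefore enumerate the low-degree information and leave the rest to linear programming. This needs a rounding procedure that preserves $Ax$ exactly.

Let $\Phi$ be the matrix of unrounded features of degree at most $g_{a+1}$. It has $J=J_{a+1}$ rows. Let $H=n^{o(1)}$ be the least power of two with $H\ge J+\kappa$. Write
$$x\sim x'\quad\text{if}\quad Ax=Ax'\ \text{ and }\ \|\Phi(x-x')\|_\infty\le H^3.$$

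**Lemma 3.2 (Covering by Roundable Polytopes).** In time $\exp(R^{s+o(1)})$ one can list polytopes of weighted grid prompts such that:

1. every integer grid prompt $x$ has $x\sim x'$ for some $x'$ in a listed polytope;
2. from any rational $x'$ in a listed polytope, one can compute an integer grid prompt $x''\sim x'$, in time polynomial in $|\mathcal G|$ and the bit length.

*Proof.* See Appendix C.3. ∎

**Theorem 3.2 (Length–Time Tradeoff).** For every $s>\max\{a-b,0\}$, the problem $\mathrm{APT}_0$ is solvable in time $\exp(O(R^s))$. If $a<b$, it is solvable in time $n^{O(\log\log n)}$.

*Proof.* See Appendix C.4. ∎

### 3.4 How Far the Exponents Can Be Improved

Let $\zeta\in[0,1]$ be the infimum of the $t$ for which 3SAT with $m$ clauses is solvable in time $2^{O(m^t)}$.

**Corollary 3.3.** Let $a^\star>0$, and let $t^\star$ be the infimum of the $t>0$ for which tuning is solvable in time $\exp(O(R^t))$. Then
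$$\zeta\,a^\star\le t^\star\le a^\star.$$
If $\zeta>0$, tuning inside the criterion is neither solvable in quasi-polynomial time nor NP-hard.

*Proof.* See Appendix C.5. ∎

**Remark 3.1 (Hypotheses).** The lower bound of Hu et al. assumes SETH. Huang and Chen (2026, Section 3.2) report recent results refuting ETH and SETH. We have not examined those results, and we use neither hypothesis. The condition $\zeta>0$ says only that $\mathrm{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{TIME}(2^{n^\gamma})$. Improving our exponent $a^\star$ would require a $2^{m^{1-\Omega(1)}}$ algorithm for 3SAT, which is more than a $2^{o(m)}$ algorithm provides.

## 4 Discussion and Concluding Remarks

The criterion of Hu et al. is also a threshold for tuning, but between different kinds of running time. At its boundary $\mathrm{APT}$ is NP-hard. Inside it, the time is $2^{n^{o(1)}}$, and the problem still contains satisfiability on $R^{a-o(1)}$ clauses.

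**Practical Implications.**

- **Normalization.** Small norms make forward passes cheap and shrink the search space. They do not guarantee that a good prompt can be found quickly, even when one fits the data almost exactly.
- **Prompt Length.** Length can have computational value. For attention alone, the transition occurs at $L_p\approx1/\delta$, where a single token stops being visible at accuracy $\delta$.
- **Feed-Forward Layers.** Worst-case guarantees for long prompts on attention alone need not survive the addition of one neuron.

# Appendix

## A Related Works and Limitations

**Analysis of Prompt Tuning.** Wang et al. (2023), Petrov et al. (2024), Hu et al. (2025) and Meyer et al. (2025) study what prompts can express or memorize. Oymak et al. (2023) analyze gradient steps under a generative data model. We study global optimization on worst-case data.

**Bounded-Entry Attention.** The polynomial expansion in Lemma 3.1 is the standard tool of this area (Alman and Song, 2023, 2024). Liang et al. (2024) replace a long prefix by trainable feature sums, which need not come from an actual prefix. Chen et al. (2026) bound the space needed to summarize keys and values, a question related to the counting in Theorem 3.1. The closest hardness results are those of Yu et al. (2026) and Ataei (2026), compared in Section 2. We know of no earlier bounds for Problem 1.

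**Borrowed Techniques.** Hardness of recovering an integer table from marginals is classical (Irving and Jerrum, 1994), as is hiding a bit from low-order moments by parity. Lemma 3.2 combines the pigeonhole argument of Eisenbrand and Shmonin (2006), the vector balancing of Bárány and Grinberg (1981), and the bit-by-bit rounding of Lovász et al. (1986). Brinkop et al. (2025) study integer programs with approximately satisfied constraints. Lemma 3.2 keeps one group of constraints exact and is exponential only in the size of that group. Optimizing over measures follows the viewpoint of convex neural networks (Bach, 2017).

**Limitations.** The results are asymptotic and worst-case. They concern one layer, bounded prompt tokens and inverse-polynomial accuracy. The time exponent is determined exactly only if $\zeta=1$. We prove no time lower bound for $\mathrm{APT}_0$ with $a\le b$.

## B Proofs of Section 2

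### B.1 Proof of Lemma 2.1

Put $\ell=\ln(1/\theta)$ and $g=g_s$. Then $\ell\to\infty$, $\ell=O(\ln\ln n)$ and $g=(s+o(1))\ln n/\ell$. Part 1 follows from this, from $\ln R=\ln n\cdot\ln\ell/\ell$, and from $\rho=o(\ln n)$.

Since $h/g=\Theta(\ell)$, the bounds $(h/g)^g\le\binom hg\le(eh/g)^g$ give $\ln\binom hg=g(\ln\ell+O(1))$. This is part 2.

For $t\ge1$, the tail in part 3 is at most $t^{-g}e^{t\rho}$. Take $t=g/\rho=\Theta(1/(\theta\ell))$. The bound becomes $\theta^g\,O(\ell)^g\le n^{-s+o(1)}$. ∎

### B.2 Proofs of Lemmas 2.2 and 2.3

Since $\theta\le1/2$, every exponential weight in (1) lies in $[1,2^{|S|}]$. Hence
$$L_p\le\mathcal Z^\mu(S)+\omega_S\le2^{|S|+1}L_p. \tag{2}$$

**Proof of Lemma 2.2.** Fix $c\in I$ and let $y=o^\nu(\{c\})_c\in[0,1]$. Put $\psi(t)=(t-y)e^{\theta t}$. Let $\bar\psi$ be the affine function that agrees with $\psi$ at 0 and 1. Its slope is $(1-y)e^\theta+y\in[1,2]$.

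The hypothesis at $S=\emptyset$ gives $|\int u_c\,d(\mu-\nu)|\le2\epsilon L_p$. The two masses are equal, so $|\int\bar\psi(u_c)\,d(\mu-\nu)|\le4\epsilon L_p$.

At $S=\{c\}$, formula (1) gives
$$\int\psi(u_c)\,d\mu+\psi(3/4)=\big(o^\mu(S)_c-y\big)\big(\mathcal Z^\mu(S)+\omega_S\big).$$
The same expression for $\nu$ is zero. By (2), $|\int\psi(u_c)\,d(\mu-\nu)|\le4\epsilon L_p$.

Since $\nu$ is Boolean, $\bar\psi-\psi$ vanishes on its support. Therefore $\int(\bar\psi-\psi)(u_c)\,d\mu\le8\epsilon L_p$. On $[0,1]$ we have $\psi''(t)=\theta(2+\theta(t-y))e^{\theta t}\ge\theta$, so
$$(\bar\psi-\psi)(t)\ge\tfrac\theta2\,t(1-t)\ge\tfrac\theta4\min\{t,1-t\}.$$
Thus rounding moves coordinate $c$ by at most $32\epsilon L_p/\theta$, summed over all tokens.

Now let $S$ be arbitrary. The derivative of $o^\mu(S)_{c'}$ in coordinate $c$ of one token is
$$\pi\cdot\big(1_{c=c'}+\theta\,1_{c\in S}\,(u_{c'}-o^\mu(S)_{c'})\big),$$
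where $\pi\le2^{|S|}/L_p$ is that token's attention weight. Its absolute value is at most $2^{|S|+1}/L_p$ throughout the cube. Integrating along the rounding and summing over $c$ proves the lemma. ∎

**Proof of Lemma 2.3.** Let $\lambda=e^\theta-1\in[\theta,1]$. For Boolean $u$,
$$e^{\theta\langle1_S,u\rangle}=\prod_{c\in S}(1+\lambda u_c). \tag{3}$$
Hence, for $c'\notin T$,
$$\mathcal Z^\mu(T\cup c')=\mathcal Z^\mu(T)+\lambda\Big(o^\mu(T)_{c'}\big(\mathcal Z^\mu(T)+\omega_T\big)-\omega_T/2\Big),$$
and likewise for $\nu$.

Put $U=S\cup c$. Every nonempty subset of $U$ has the form $T\cup c'$ with $T\subseteq S$ and $c'\notin T$. Let $\xi_i$ be the maximum of $|\mathcal Z^\mu-\mathcal Z^\nu|$ over $i$-element subsets of $U$. Then $\xi_0=0$, and (2) gives
$$\xi_{i+1}\le2\xi_i+2^{i+1}\lambda\epsilon L_p.$$
So $\xi_i\le i2^i\lambda\epsilon L_p$. Möbius inversion of (3) gives
$$\lambda^{|U|}\mu[U]=\sum_{T\subseteq U}(-1)^{|U\setminus T|}\mathcal Z^\mu(T).$$
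With $i=|U|\le k+1$, we obtain $|\mu[U]-\nu[U]|\le i4^i\lambda^{1-i}\epsilon L_p\le8^{k+1}\theta^{-k}\epsilon L_p$. ∎

### B.3 Proof of Lemma 2.4

**Step 1: Names.** Each equation shares a variable with at most 12 others. Color the equations greedily with 13 colors, so that equations of one color are disjoint.

Choose disjoint *fields* $F_0,\dots,F_{13}\subseteq I\setminus\{\mathsf v\}$ of size $h$, and one further coordinate $\mathsf s\in I$. Give the variables distinct $g$-element names $C_j\subseteq F_0$. Give the equations distinct $g$-element names $C_E\subseteq F_{\mathrm{color}(E)}$. Put
$$\hat C_j=C_j\cup\mathsf s,\qquad\Gamma_j=C_j\cup\bigcup_{E\ni j}C_E.$$
The set $\Gamma_j$ has at most one name in each field. So $C_E\subseteq\Gamma_j$ exactly when $j\in E$.

**Step 2: Intended prompts.** For $z\in\{0,1\}^M$, define a Boolean prompt $\mu_z$. For each $j$ and each $T\subseteq\hat C_j$, include $w$ copies of the token formed from:

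- the set $T$;
- the set $\Gamma_j$, if $T\supseteq C_j$;
- the coordinate $\mathsf v$, if $z_j+|\hat C_j\setminus T|$ is odd.

This uses $2^{g+1}Mw\le L_p$ tokens. Fill the remaining places with the empty set. Let $\bar\mu=\frac23\mu_{\mathbf0}+\frac13\mu_{\mathbf1}$, where $\mathbf 0$ and $\mathbf 1$ are the constant assignments.

Let $\mathcal S$ consist of all sets of size at most 1, all subsets of the sets $C_E\cup\mathsf s$, and all proper subsets of the sets $\hat C_j$. This family is closed under taking subsets.

*Claim.*

- (a) If $z$ solves the system, then $o^{\mu_z}(S)=o^{\bar\mu}(S)$ for all $S\in\mathcal S$.
- (b) If $S\subsetneq\hat C_j$, the same equality holds for every $z$.
- (c) The vector $o^{\mu_z}(\hat C_j)$ depends on $z$ only through a term $\lambda^{g+1}wz_j$ in the numerator of coordinate $\mathsf v$.

By (1) and (3), it suffices to examine $\mu_z[U]$ for $U=S\cup c$, where $S\in\mathcal S$ or $S=\hat C_i$ for some $i$. If $\mathsf v\notin U$, this count does not depend on $z$. Otherwise put $U'=U\setminus\{\mathsf v\}$. Then
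$$\mu_z[U]=\mu_{\mathbf0}[U]+w\sum_jz_j\chi_j,\qquad\chi_j=\sum_T(-1)^{|\hat C_j\setminus T|},$$
where $T$ ranges over the subsets of $\hat C_j$ whose token contains $U'$. The same formula with $z_j=1/3$ gives $\bar\mu[U]$. There are three cases.

- Suppose $\mathsf s\notin U'$. Toggling $\mathsf s$ in $T$ cancels the terms in pairs, so $\chi_j=0$.
- Suppose $\mathsf s\in U'\subseteq\hat C_i$. The sum runs over $U'\subseteq T\subseteq\hat C_j$. It is 1 if $U'=\hat C_j$ and 0 otherwise.
- Suppose $U'=V\cup\mathsf s$ with $\emptyset\ne V\subseteq C_E$. Only $T=\hat C_j$ can contribute. The equations $E'$ with $C_{E'}\supseteq V$ have one color, so they are disjoint, and $\sum_jz_j\chi_j=\sum_{E'}\sum_{j\in E'}z_j$. Each inner sum is 1, both for a solution and for $z\equiv1/3$.

This proves the claim.

**Step 3: The dataset.** For each $S\in\mathcal S$, include the probe $(S,-1)$, labelled by the output under $\bar\mu$.

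For $\mathrm{APT}$, also include a probe $(\hat C_j,t_j)$ for each $j$. By (c), the vectors entering $f$ for $z_j=0$ and $z_j=1$ differ only at $\mathsf v$. Let $t_j\in[-1,1]$ be the midpoint of their two $\mathsf v$-coordinates. Then $f$ sends both vectors to the same point, which we take as the label.

There are at most $2^{g+2}M+d$ probes. All numbers are given by (1) for explicit measures, so they are computable to $n$ bits in polynomial time. If $z$ solves the system, the claim shows that $\mu_z$ has error 0.

**Step 4: From outputs to counts.** Suppose some prompt has error at most $\epsilon_0$. Its vectors $o(S)$ are within $\epsilon_0$ of $o^{\bar\mu}(S)$ for $S\in\mathcal S$.

For $\mathrm{APT}$, the probe $(\hat C_j,t_j)$ fixes $|y_{\mathsf v}-t_j|$ and all other coordinates to within $\epsilon_0$. So $o(\hat C_j)$ is within $\epsilon_0$ of $o^{\nu_j}(\hat C_j)$ for some $\nu_j\in\{\mu_{\mathbf0},\mu_{\mathbf1}\}$. By (b), $\nu_j$ and $\bar\mu$ give the same vectors on proper subsets of $\hat C_j$.

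Round the prompt to a Boolean prompt $\mu$. By Lemma 2.2, these estimates hold for $\mu$ with $65d\,2^{g+1}\epsilon_0/\theta$ in place of $\epsilon_0$. Lemma 2.3 with $k=g+1$ gives
$$\big|\mu[S\cup c]-\bar\mu[S\cup c]\big|\le\eta:=33d\,(16/\theta)^{g+2}\epsilon_0L_p<\frac w{7d} \tag{4}$$
for all $S\in\mathcal S$ and $c\in I$.

Let $r_j=\mu[\hat C_j\cup\mathsf v]$. There is a bit $z_j$ with
$$|r_j-wz_j|\le\eta. \tag{5}$$
For $\mathrm{APT}$, apply Lemma 2.3 to $S=\hat C_j$ and $\nu_j$, whose count is 0 or $w$. For $\mathrm{APT}_0$, apply (4) with $S=C_j$ and $c=\mathsf s$. The integer $\mu[\hat C_j]$ is then within $\eta<1$ of $w=1$, so $r_j\in\{0,1\}$.

**Step 5: The bits solve the system.** We have $\bar\mu[C_j]=2w$. For a field coordinate $c$, the count $\bar\mu[C_j\cup c]$ is $2w$ if $c\in\Gamma_j$ and 0 otherwise. By (4), at most $2\eta$ tokens of $\mu$ contain $C_j$ and disagree with $\Gamma_j$ at $c$.

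Let $G_j$ be the collection of tokens of $\mu$ whose part in the fields is exactly $\Gamma_j$. These collections are disjoint. Each $G_j$ includes all but at most $2d\eta$ of the tokens containing $C_j$. In particular, $|G_j|\ge2w-(2d+1)\eta$.

Fix an equation $E$. By (4), at most $6w+\eta$ tokens contain $C_E$. They include $G_j$ for the three $j\in E$, and hence at most $(6d+4)\eta$ others. Also by (4), $\mu[C_E\cup\{\mathsf s,\mathsf v\}]$ is within $\eta$ of $w$. Counting the tokens that contain both $\mathsf s$ and $\mathsf v$ gives
$$\Big|\sum_{j\in E}r_j-w\Big|\le(6d+5)\eta.$$
Since $h\ge1$ forces $d\ge17$, (4) and (5) give $w\,|\sum_{j\in E}z_j-1|\le(6d+8)\eta<w$. So $z$ satisfies $E$. ∎

### B.4 Proofs of Theorems 2.1 and 2.2 and Corollary 2.3

Garey et al. (1976) reduce a 3SAT formula with $m$ clauses to 3-coloring a graph with $O(m)$ vertices and maximum degree 4. For each vertex $x$, impose $z_{x,1}+z_{x,2}+z_{x,3}=1$. For each edge $xy$ and color $i$, impose $z_{x,i}+z_{y,i}+z_{xy,i}=1$, with a new variable $z_{xy,i}$. The result is an equivalent exact-one system of size $M=O(m)$.

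Put $Q=250d^2\,2^{g+2}M\,(16/\theta)^{g+2}$. It suffices to choose parameters with
$$M\le\binom hg,\qquad2^{g+2}M+d\le L_p,\qquad Q=o(n^{a^\star}). \tag{6}$$
Indeed, Lemma 2.4 then has $\epsilon_0\ge1/Q$ for $\mathrm{APT}$ and $\epsilon_0\ge1/(QL_p)$ for $\mathrm{APT}_0$. In both cases $\epsilon_0/\delta\to\infty$. Rounding the labels and the $t_j$ to $n$ bits changes every error by $O(2^{-n})$, because $t_j$ does not enter the attention. Evaluating the error of the solver's prompt therefore decides the formula.

**Proof of Theorem 2.1.** Take $g=\lceil\log_2M\rceil$ and $n=2^{Kg}$ for a large constant $K$. Then $h\ge2g$, so $\binom hg\ge M$. For large $M$, both $Q$ and $2^{g+2}M+d$ are at most $2^{c_1g}=n^{c_1/K}$, where $c_1$ depends only on $\theta$. Condition (6) holds once $c_1/K<\min\{a^\star,b\}$. Finally, $n$ is polynomial in $m$. ∎

**Proof of Theorem 2.2.** Choose a rational $s'\in(s,a^\star)$ and take $g=g_{s'}$. By Lemma 2.1, $\binom hg=R^{s'+o(1)}\ge M$, while $2^{g+2}M+d=n^{o(1)}$ and $Q=n^{s'+o(1)}$. So (6) holds. ∎

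**Proof of Corollary 2.3.** If P = NP, we can minimize a polynomial-time approximation of the error over the grid prompts of Section 3.1.

Suppose P ≠ NP. We use the delayed diagonalization of Ladner (1975). List the polynomially clocked algorithms as $\mathsf{Alg}_2,\mathsf{Alg}_3,\dots$, each appearing infinitely often. Set $\theta(n)=1/i(n)$, where $i(1)=2$ and $i(n)$ is defined recursively.

Given $i=i(n-1)$, run $n$ steps of an exhaustive search over formulas. Look for one whose instance under Theorem 2.1, with constant $\theta=1/i$, has size $n'<n$ with $i(n')=i$ and is decided wrongly using $\mathsf{Alg}_i$. If one is found and $i+1\le\log_2n$, set $i(n)=i+1$. Otherwise set $i(n)=i$.

This $\theta$ is admissible. If $i(n)$ were eventually equal to $i$, then $\mathsf{Alg}_i$ would decide all large formulas, giving P = NP. So $\theta\to0$, and every polynomial-time algorithm fails at infinitely many sizes. ∎

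## C Proofs of Section 3

### C.1 Proof of Lemma 3.1

For a query $q\in[-1,1]^d$, expand
$$e^{\theta\langle q,k\rangle}=\sum_\alpha\frac{\theta^{|\alpha|}q^\alpha}{\alpha!}\,k^\alpha.$$
The coefficients of degree $i$ have absolute sum at most $\rho^i/i!$. So replacing $\mu$ by $\mu'$ changes each attention numerator and denominator by at most $L_p\sum_i\eta_i\rho^i/i!$.

Each denominator is at least $L_pe^{-\rho}$, and each ratio lies in $[-1,1]$. Hence the ratio changes by at most $2e^\rho\sum_i\eta_i\rho^i/i!$. Both $e^\rho$ and the Lipschitz constant of $f$ are $n^{o(1)}$. ∎

### C.2 Proof of Theorem 3.1

Since $s$ ranges over open intervals, it suffices to treat rational $s$ and prove bounds of the form $\exp(R^{s+o(1)})$.

**Part 1.** Let $x$ be an optimal integer grid prompt. Among the finitely many integer $x'\ge0$ with $Ax'=Ax$, choose one of largest Euclidean norm. If its support had at least $\kappa$ elements, it would support a relation $\sigma$. Both $x'+\sigma$ and $x'-\sigma$ would be feasible, and one would have larger norm. So $x'$ has fewer than $\kappa$ distinct tokens.

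Apply Lemma 3.1 with $\eta_i=1/\Delta$ for $i\le g_s$ and $\eta_i=2$ otherwise. By Lemma 2.1, the errors of $x$ and $x'$ differ by at most $n^{o(1)}(\Delta^{-1}+n^{-s})=o(\delta)$.

List all grid prompts with fewer than $\kappa$ distinct tokens, up to order. There are at most $(|\mathcal G|(L_p+1))^\kappa\le\exp(R^{s+o(1)})$. Evaluate each to accuracy $\delta/4$ and return the best.

**Part 2.** Let $0<s<a$. Use the prompts $\mu_z$ of Appendix B.3 with no equations, and with
$$g=g_s,\qquad M=\binom hg=R^{s+o(1)},\qquad w=\lfloor L_p/(2^{g+1}M)\rfloor.$$
For each $z$, label the probes $(\hat C_j,-1)$ by their outputs under $\mu_z$, rounded to $n$ bits. The optimal error on this dataset is at most $2^{-n}$.

By part (c) of the claim and (2), the unrounded labels of two different assignments differ somewhere by at least
$$\frac{\theta^{g+1}w}{2^{g+2}L_p}=n^{-s-o(1)}>3\delta.$$
So no prompt solves two of these $2^M$ instances. ∎

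### C.3 Proof of Lemma 3.2

**The polytopes.** Let $D\subseteq\mathcal G$ with $|D|<\kappa$. Let $F(D)$ be the set of $p\notin D$ for which some relation is supported on $D\cup p$ and equals 1 at $p$. Let $\sigma_p$ be the lexicographically first such relation.

Call $x^0\in\mathbb Z^{\mathcal G}$ an *anchor* for $D$ if:

- its entries sum to $L_p$ and lie in $[-L_p,L_p]$;
- it is nonnegative outside $D$;
- it has at most $\kappa(1+\log_2H)$ nonzero entries.

For every $D$ and every anchor, list
$$\Pi(D,x^0)=\Big\{x=x^0+\sum_{p\in F(D)}t_p\sigma_p\ :\ t\ge0,\ \ x_q\ge H\text{ for all }q\in D\Big\}.$$
Every point of this set is nonnegative, has mass $L_p$, and satisfies $Ax=Ax^0$. There are at most $\exp(\kappa\,\mathrm{polylog}\,n)$ pairs $(D,x^0)$. Computing all the $\sigma_p$ for one $D$ takes time $3^\kappa\,\mathrm{poly}(|\mathcal G|)$. This gives the stated time.

**A halving step.** Let $y\ge0$ be an integer vector. While at least $\kappa$ of its odd entries are unmarked, choose a relation supported within $\kappa$ of them and mark its support. This gives relations $\sigma^1,\dots,\sigma^l$ with disjoint supports of size at most $\kappa$.

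The polytope $\{\varepsilon\in[-1,1]^l:\sum_i\varepsilon_i\Phi\sigma^i=0\}$ contains 0. Any vertex of it has at most $J$ coordinates outside $\{\pm1\}$. Round these to the nearest sign. Then $\Sigma=\sum_i\varepsilon_i\sigma^i$ satisfies
$$A\Sigma=0,\qquad\|\Phi\Sigma\|_\infty\le J\kappa.$$
Adding $\Sigma$ to $y$ makes each marked entry even and keeps it nonnegative. So $y+\Sigma=r+2y'$, where $y'\ge0$ is integral and $r\in\{0,1\}^{\mathcal G}$ has fewer than $\kappa$ ones.

**Part 1.** Start from $y=x$ and apply the halving step $\log_2H$ times, each time to the new vector $y'$. With the steps indexed from 0, we obtain
$$x':=x+\sum_i2^i\Sigma_i=\bar r+H\bar y.$$
Here $\bar r,\bar y\ge0$ are integral, and $\bar r$ has at most $\kappa\log_2H$ nonzero entries. Since $\|\Phi(x'-x)\|_\infty\le HJ\kappa\le H^3$, we have $x\sim x'$.

Let $D$ be a maximal subset of the support of $\bar y$ that supports no relation. Then $|D|<\kappa$. By maximality, every other token in the support of $\bar y$ belongs to $F(D)$. Put $t_p=H\bar y_p$ for $p\in F(D)$, and $x^0=x'-\sum_pt_p\sigma_p$.

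Outside $D$ we have $x^0=\bar r$. For $q\in D$ we have $|x^0_q|\le x'_q+\sum_pt_p\le L_p$. Relations have entry sum zero, so $x^0$ has entry sum $L_p$. Thus $x^0$ is an anchor. Finally, $x'\ge H$ on $D$, so $x'\in\Pi(D,x^0)$.

**Part 2.** Let $x'=x^0+\sum_pt_p\sigma_p\in\Pi(D,x^0)$. Apply the conic Carathéodory theorem to the vectors $(\Phi\sigma_p,\sigma_p|_D)$. By Gaussian elimination, we may replace $t$ by a nonnegative vector with at most $J+|D|\le H$ nonzero entries, without changing $\Phi x'$ or the entries of $x'$ on $D$.

Set $x''=x^0+\sum_p\lfloor t_p\rfloor\sigma_p$. This vector is integral and nonnegative outside $D$. Its entries on $D$ have moved by at most $H$, so they are nonnegative too. Moreover, $Ax''=Ax'$ and $\|\Phi(x''-x')\|_\infty\le H\kappa\le H^3$. ∎

### C.4 Proof of Theorem 3.2

Replace the exponential by its Taylor polynomial of degree $g=g_{a+1}$. On $[-\rho,\rho]$ the relative error is at most $n^{-a-1+o(1)}$, so the error of every weighted prompt changes by $o(\delta)$. All attention denominators remain at least $L_pe^{-\rho}/2$.

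Since $f=\mathrm{id}$, each output is a constant plus a ratio of two affine functions of $\mu$. Clear the denominators and divide by $L_p$. For a threshold $\gamma\in[0,n+2]$, the condition that the modified error is at most $\gamma$ becomes
$$\frac1{L_p}\int\Psi_i\,d\mu\le0,\qquad i=1,\dots,2NLd. \tag{7}$$
Each $\Psi_i$ is a rational polynomial in the token, of degree at most $g+1$. Its values and derivatives on the cube are bounded by $\mathrm{poly}(n)$. Both algorithms try all $\gamma$ on a grid of mesh $1/\Delta$ and return the best prompt found.

**First bound.** We may assume that $s$ is rational and $s\le a+1$. If $x\sim x'$, Lemmas 2.1 and 3.1 show that their errors differ by at most
$$n^{o(1)}\Big(\frac1\Delta+\frac{H^3}{L_p}\,n^{-s}+n^{-a-1}\Big)=o(\delta),$$
because $s+b>a$.

For each polytope of Lemma 3.2 and each $\gamma$, solve the linear system (7) over the polytope, and round any solution by part 2 of that lemma. By part 1, some polytope contains a point whose error is within $o(\delta)$ of the optimum. So one of the rounded prompts is within $o(\delta)$ of optimal. Each linear program takes time $\mathrm{poly}(|\mathcal G|)=\exp(O(\log^2n))$. The total time is $\exp(R^{s+o(1)})$, and decreasing $s$ slightly gives the stated bound.

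**Second bound.** Let $a<b$. We use two published results.

- *Multiplicative weights* (Freund and Schapire, 1999). Given $r$ functions $\Psi_i$ bounded in absolute value by $G$, one can find a finitely supported probability measure $\pi$ that minimizes $\max_i\int\Psi_i\,d\pi$ to within $\eta$. This takes $O(G^2\eta^{-2}\log r)$ rounds. Each round minimizes one convex combination of the $\Psi_i$ to within $\eta/2$.
- *Real feasibility* (Renegar, 1992). Feasibility of $r$ rational polynomial inequalities of degree at most $k$ in $d$ variables is decidable in time $(rk)^{O(d)}$ times a polynomial in the bit length.

Take $\eta=1/\Delta$, so there are $\mathrm{poly}(n)$ rounds. In each round, bisect on the objective value and then on the coordinates. This finds an approximate minimizer over the cube using $\mathrm{poly}(n)$ feasibility tests, each with $2d+1$ inequalities. The total time is
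$$(dg)^{O(d)}\,\mathrm{poly}(n)=n^{O(\log\log n)}.$$
Whenever (7) is feasible, the weighted prompt $\mu=L_p\pi$ violates it by at most $\eta$. Its modified error is then at most $\gamma+2e^\rho\eta=\gamma+o(\delta)$.

By Carathéodory's theorem, we can reduce $\mu$ to at most $J$ atoms without changing any feature sum of degree at most $g$. Round its weights up or down to integers that sum to $L_p$. Each such feature sum moves by at most $J$. By Lemma 3.1, these two steps change the error by at most
$$n^{o(1)}\big(J/L_p+n^{-a-1}\big)=o(\delta),$$
because $J=n^{o(1)}$ and $b>a$. ∎
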